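\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\sm}{\mathrm{sm}}
\newcommand{\TV}{\mathrm{TV}}

\title{On Unattainable Efficiency Gains in Locally Overidentified Causal Models with Analytic Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Xie (2025) derive efficiency bounds for the negative control model and the long-term causal inference model, and find that doubly robust estimators can be inefficient under local overidentification. We show that no amount of smoothness of the densities and the outcome bridge guarantees that this gain can be attained. For each model and each $\varepsilon>0$, we construct a family of structural distributions with scalar proxies, a binary outcome, analytic densities and a unique analytic bridge. For some $v>0$, a doubly robust estimator has asymptotic variance at most $(1+\varepsilon)v$ on this family, and the efficiency bound is at most $\varepsilon v$. Yet every estimator with centered normal limits has variance at least $v$ at almost every member of the family, under a fixed prior. At almost every member, a pointwise valid test also has no nontrivial limiting power against a local violation of the restriction behind the gain. A variant has a finite bound but admits no root-$n$ consistent estimator. Conversely, suppose that the outcome is bounded and nondegenerate, the bridge is unique and lies in a known Sobolev ball of sufficient order, and a smooth weight function exists. We give an estimator whose variance is at most the infimum over smooth weights, whatever the degree of ill-posedness. The examples show that this guarantee cannot be improved by any constant factor.
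\end{abstract}

\section{Introduction}

A semiparametric efficiency bound is usually read as a variance that can be reached once the data distribution is smooth enough. Ritov and Bickel (1990) showed that a finite bound may be out of reach when nuisance functions are arbitrarily rough, but in problems of that kind a finite amount of smoothness removes the obstacle (Bickel and Ritov, 1988). Under unconfoundedness, a smooth outcome regression is enough by itself, however rough the propensity score (Hirshberg and Wager, 2021). In instrumental variable models with a finite-dimensional parameter, optimal instruments can be estimated by nearest neighbors without smoothness conditions (Newey, 1990).

Chen and Xie (2025) bring the theory of local overidentification of Chen and Santos (2018) to two models with nonparametric endogeneity: the negative control model of Miao, Geng, and Tchetgen Tchetgen (2018) and the long-term model of Imbens, Kallus, Mao, and Wang (2025). They compute the efficiency bounds, propose estimators aimed at them, and recommend overidentified designs because these allow more precise estimates and informative specification tests. This paper asks whether overidentification delivers those two benefits to a researcher who does not know the data distribution.

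We find that it need not, even under arbitrarily strong smoothness. In both models we construct families in which the proxies are complete, the bridge is unique, overlap holds, and the densities are positive entire functions. The Fourier coefficients of the bridge can decay faster than any prescribed sequence. A doubly robust estimator is root-$n$ normal, and the efficiency bound is an arbitrarily small fraction of its variance. Nevertheless, no estimator improves on it by more than a factor $1+\varepsilon$, outside a null set of the family (Theorem \ref{thm:gain}). The same theorem shows that the restriction responsible for the gain cannot be tested at the root-$n$ scale. These statements concern fixed distributions, and they require neither regularity of the estimator nor uniform validity of the test. With analytic densities the obstruction occurs along a sequence of sample sizes. With infinitely differentiable densities it occurs, on average over the family, at all large sample sizes. Theorem \ref{thm:rate} shows that the gap can be infinite, arbitrarily close to any full-rank trigonometric polynomial design.

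We then identify a part of the gain that can be attained. The efficiency bound minimizes a variance over square-integrable solutions of an adjoint equation. Theorem \ref{thm:upper} gives an estimator whose variance is at most the infimum over \emph{smooth} solutions, provided that one exists and the bridge lies in a known compact class. It needs no source condition and no bound on ill-posedness. Thus the bound of Chen and Xie is attained when the two infima agree, and our examples show that the difference between them can be entirely out of reach.

The efficiency theorems of Ai and Chen (2003, 2012) and Chen, Chen, and Tamer (2023) impose rate conditions involving a Riesz representer, and Bennett et al.\ (2022, 2023) obtain asymptotic normality under source conditions. Our results do not contradict them. They show that such conditions cannot be dropped, or replaced by smoothness of the densities and the bridge.

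The closest impossibility result for these models is that of Graham and Rotnitzky (2026). They rule out locally uniform inference in a model without norm bounds, and show that pathwise differentiability is restored, under regularity conditions, when a uniformly bounded solution is unique. Our bridges are unique and uniformly bounded, and the failure is pointwise. The lower bounds of Robins et al.\ (2009) are minimax statements under low smoothness. Van der Laan, Kallus, and Bibaut (2025) develop efficiency theory for sequences of designs with many weak instruments, whereas our distributions do not change with the sample size.

Several ideas are borrowed. Placing perturbations at infinitely many scales comes from Ritov and Bickel (1990). That a weak first stage spread over $N$ instruments is undetectable when its concentration parameter is small relative to $\sqrt N$ is known from Mikusheva and Sun (2022), and our calculation uses the chi-square method in Ingster and Suslina (2003). The shifting argument for concentration probabilities goes back to Weiss and Wolfowitz (1966). The estimator combines compactness (Newey and Powell, 2003) with balancing over a function class (Hirshberg and Wager, 2021; Kallus, Mao, and Uehara, 2021).

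Section \ref{sec:review} puts the two models in a common form. Section \ref{sec:family} constructs the families, and Section \ref{sec:lower} states the lower bounds. Section \ref{sec:upper} presents the estimator, and Section \ref{sec:end} concludes. Proofs are in the appendix.

\section{Review: Weight functions and efficiency bounds}\label{sec:review}

\paragraph{The two models.} We keep the variables of Chen and Xie (2025). In the negative control model, $D$ is the treatment, $V$ the negative control outcome, $Z$ the negative control exposure and $X$ the covariates. Set
\[
R=1,\quad A=(V,D,X),\quad B=(Z,D,X),\quad I_d=1,\quad A_d=(V,d,X).
\]
In the long-term model, $S_1,S_2,S_3$ are short-term outcomes, and $G\in\{E,O\}$ marks the experimental and observational samples. Set
\[
R=\mathbf 1\{G=O\},\quad A=(S_3,S_2,D),\quad B=(S_1,S_2,D),
\]
\[
I_d=\mathbf 1\{G=E,D=d\},\quad A_d=(S_3,S_2,d).
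\]
In both models the outcome $Y$ is observed when $R=1$, and the outcome bridge $h$ solves
\begin{equation}\label{eq:bridge}
\E[\rho\mid B]=0,\qquad \rho=R\{Y-h(A)\}.
\end{equation}
We consider distributions at which the square-integrable solution is unique. The average treatment effect is $\mu=\ell(h)$, where
\[
\ell(f)=\E[f(A_1)\mid I_1=1]-\E[f(A_0)\mid I_0=1].
\]
The data are $n$ independent draws from $P$.

\paragraph{Weight functions.} A weight function is an element of
\[
\mathcal Q(P)=\{q\in L^2(B):\ \E[Rq(B)f(A)]=\ell(f)\text{ for all bounded measurable }f\}.
\]
Up to sign and normalization, these are the observable treatment bridges of Cui et al.\ (2024) and the selection bridges of Imbens et al.\ (2025). For any $q\in L^2(B)$, define the doubly robust score and its variance by
\begin{equation}\label{eq:score}
\psi_q=\sum_{d=0}^1(2d-1)\frac{I_d\{h(A_d)-\mu_d\}}{\Pp(I_d=1)}+q(B)\rho,\qquad \sigma^2(q)=\E\psi_q^2,
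\end{equation}
where $\mu_d=\E[h(A_d)\mid I_d=1]$. Two weight functions differ by an element of the kernel of the adjoint operator $q\mapsto\E[Rq(B)\mid A]$. A nontrivial kernel is the criterion for local overidentification in Theorems 2 and 4 of Chen and Xie (2025).

\paragraph{The efficiency bound.} Each $\psi_q$ with $q\in\mathcal Q(P)$ is an influence function for $\mu$, and the efficiency bound of the moment model is
\[
\sigma^2_\eff(P)=\inf_{q\in\mathcal Q(P)}\sigma^2(q).
\]
This is the variational form of the bound of Ai and Chen (2012), which Theorems 3 and 5 of Chen and Xie express through operator inverses; see also Severini and Tripathi (2012). Our lower bounds use only that the efficiency bound is at most $\sigma^2(q)$ for every weight function $q$.

\section{Smooth families in the two structural models}\label{sec:family}

\paragraph{Designs.} A design consists of a density $w(u)$, conditional densities $g(z\mid u)$ and $k(y,v\mid u)$, and a constant $0<p<\min w$. Here $u,z,v\in[0,1]$ and $y\in\{-1,1\}$. Draw the confounder $U$ from $w$. Given $U$, draw $(Y(1),V)$ from $k$ and, independently, $Z_1$ from $g$. Let $Z_0=U$, and let $Y(0)$ be an independent fair sign. There are no covariates.

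In the negative control model, $D=1$ with conditional probability $p/w(U)$ given all these variables, and $Z=Z_D$. In the long-term model, $G$ is an independent fair coin. Treatment is a fair coin when $G=E$ and has conditional probability $p/w(U)$ when $G=O$. The short-term outcomes are $S_1(d)=Z_d$, $S_2(d)=0$ and $S_3(d)=V$, and we write $(Z,V)$ for $(S_1,S_3)$.

We call $\{R=1,D=1\}$ the \emph{treated cell}. Its probability $p_1$ equals $p$ in the first model and $p/2$ in the second. In both, $U$ is uniform in this cell. For a function $q$ on $[0,1]$, put
\[
\bar q(z,d)=\frac1{p_1}\Big\{d\,q(z)-(1-d)\frac{p\,w(z)}{w(z)-p}\Big\}.
\]
Conditioning on $U$ shows that
\begin{equation}\label{eq:latent}
\E[q(Z_1)\mid U]=w(U)\quad\Longrightarrow\quad \bar q\in\mathcal Q(P).
\end{equation}

\paragraph{Polynomial designs.} Let $e_0=1,e_1,e_2,\dots$ be the real Fourier basis of $L^2[0,1]$, ordered by frequency, and let $E_K$ be the span of $e_0,\dots,e_K$. A \emph{polynomial design} has strictly positive $w_0,g_0,k_0$ that belong to $E_K$ as functions of $u$ and of $v$, and to $E_{K'}$ as functions of $z$, for some $K\le K'$. It must also have full rank, meaning that the maps
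\[
f\mapsto\int f(u)g_0(\cdot\mid u)\,du,\qquad f\mapsto\sum_y\int f(u)k_0(y,\cdot\mid u)\,du
\]
are injective on $E_K$. Linear algebra then gives $h_0\in E_K$ and $q_0\in E_{K'}$ with $\E[Y(1)-h_0(V)\mid U]=0$ and $\E[q_0(Z_1)\mid U]=w_0(U)$. The \emph{flat design} has $K=K'=0$, $w_0=g_0=1$ and $k_0=p=1/2$, so that $h_0=0$ and $q_0=1$.

\paragraph{The perturbation.} Fix a polynomial design and $\kappa\in[1,\infty]$, and put $\phi=e_{K'+1}$. For $j>K$, take positive constants $\lambda_j$ and $s_j$, with $\lambda_j$ nonincreasing and $\lambda_j\le\eta e^{-j^2}$ for a small $\eta\in(0,1)$. Divide the integers above $K'+1$ into consecutive blocks $\mathcal B_j$ of size $N_j=\lceil\lambda_{j+1}^{-20}\rceil$. For $\theta_j\in[-\lambda_j,\lambda_j]$ and signs $\xi_l$, define
\begin{align}
a_j(z)&=\lambda_j^{-1}N_j^{-1/2}\sum_{l\in\mathcal B_j}\xi_le_l(z),\nonumber\\
w(u)&=w_0(u)+\sum_{j>K}s_je_j(u),\nonumber\\
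g(z\mid u)&=g_0(z\mid u)+\sum_{j>K}s_je_j(u)\{\phi(z)/\kappa+a_j(z)\},\label{eq:family}\\
k(y,v\mid u)&=k_0(y,v\mid u)+\frac12\sum_{j>K}\lambda_je_j(u)\{e_j(v)+\theta_jy\}.\nonumber
\end{align}
Let $\omega=(\theta,\xi)$, and let $P_\omega$ be the distribution of the observables. Under the prior $\Pi$, all coordinates of $\omega$ are independent and uniform on their ranges. Everything other than $\omega$ may be treated as known.

The $j$th term matters for sample sizes in the window
\begin{equation}\label{eq:window}
\mathcal N_j=\{n:\ \lambda_j^{-5}\le ns_j^2\le\lambda_j^3N_j^{1/2}\},\qquad \mathcal N=\bigcup_{j>K}\mathcal N_j .
\end{equation}
We use two choices of the constants.
\begin{itemize}
\item[(A)] The $\lambda_j$ lie below an arbitrary prescribed positive sequence. Each $s_j<1$ is so small that $s_je_j(u)$ and $s_je_j(u)\{\phi(z)/\kappa+a_j(z)\}$ have modulus at most $\eta2^{-j}$ for all $\xi$, all $\kappa\ge1$, and all complex $u,z$ with imaginary parts in $[-j,j]$.
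\item[(B)] $\lambda_j=\eta e^{-j^2}$ and $s_{j+1}=\lambda_{j+1}s_j$, with $s_{K+1}$ small.
\end{itemize}

\begin{lemma}\label{lem:family}
Fix a polynomial design and an integer $m\ge0$. Under either (A) or (B), the constants can be chosen so that $(w,g,k)$ is arbitrarily close to $(w_0,g_0,k_0)$ in $C^m$, uniformly in $\omega$ and $\kappa$. When it is close enough, the following hold for every $\omega$, in both models.
\begin{enumerate}
\item[(a)] All structural assumptions listed by Chen and Xie (2025) hold. The latent propensity score is bounded away from zero and one, and both proxies are complete for $U$ in each arm. The bridge is unique and entire, and
\begin{equation}\label{eq:mu}
h(v,0)=0,\qquad h(v,1)=h_0(v)+\sum_{j>K}\theta_je_j(v),\qquad \mu(\omega)=\mu^0+\sum_{j>K}s_j\lambda_j\theta_j,
\end{equation}
where $\mu^0$ is the effect in the unperturbed design.
\item[(b)] The densities of the observables within each treatment arm and sample are bounded away from zero. Under (A) they are entire and $\mathcal N$ is infinite. Under (B) they are infinitely differentiable and $\mathcal N$ contains all large integers.
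\item[(c)] The adjoint operator is not injective. The set $\mathcal Q(P_\omega)$ contains $\bar q^{\,\sharp}$ and, if $\kappa<\infty$, also $\bar q^{\,\flat}$, where
\[
q^\sharp=q_0+\sum_{j>K}\lambda_j^2a_j,\qquad q^\flat=q_0+\kappa\phi .
\]
\end{enumerate}
\end{lemma}

The two weights correct the same confounding in different ways. The weight $q^\flat$ uses the single instrument $\phi$. It is smooth and known, but its variance is of order $\kappa^2$. The weight $q^\sharp$ uses the stronger instruments $a_j$, and its squared $L^2$ distance from $q_0$ is only $\sum_j\lambda_j^2$. However, $a_j$ is spread over $N_j$ coordinates with unknown signs. For $n\in\mathcal N_j$, the confounding along $e_j$ is too large to ignore, while $a_j$ cannot yet be detected. Reducing $s_j$ makes the densities smoother, but it only moves this window to larger samples.

\section{Lower bounds for estimation and testing}\label{sec:lower}

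To describe local violations of the model, let $P_{\omega,\tau}$ be the distribution obtained when the conditional density of $(Y(1),V,Z_1)$ given $U=u$ is changed to
\[
g(z\mid u)k(y,v\mid u)+\tau y\phi(z)/2,
\]
for small $|\tau|$. This lets the proxy shift the outcome directly. Suppose that $\kappa<\infty$. In the treated cell, $(q^\sharp-q^\flat)(Z)$ is orthogonal to every function of $V$, while its product with $Y$ has mean $-\kappa\tau$. Hence (\ref{eq:bridge}) has no solution when $\tau\ne0$. The restriction that fails is the one that separates the two weights, and a researcher who knew $\omega$ could test it with nontrivial power at $\tau=\delta/\sqrt n$.

\begin{theorem}\label{thm:gain}
Take either model, either (A) or (B), and any $\varepsilon>0$. There are a family (\ref{eq:family}) around the flat design, with $\kappa<\infty$ and the properties in Lemma \ref{lem:family}, and a number $v>0$ such that
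\begin{equation}\label{eq:gap}
\sigma^2_\eff(P_\omega)\le\varepsilon v,\qquad \sigma^2(\bar q^{\,\flat})\le(1+\varepsilon)v\qquad\text{for every }\omega,
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] For every sequence of estimators $\hat\mu_n$ and every $c>0$,
\begin{equation}\label{eq:avg}
\limsup_{n\in\mathcal N}\int P_\omega^n\big(\sqrt n\,|\hat\mu_n-\mu(\omega)|\le c\big)\,d\Pi(\omega)\le\Pp\big(|N(0,v)|\le c\big).
\end{equation}
Moreover, for $\Pi$-almost every $\omega$ and all $c>0$,
\begin{equation}\label{eq:ae}
\liminf_{n\to\infty}P_\omega^n\big(\sqrt n\,|\hat\mu_n-\mu(\omega)|\le c\big)\le\Pp\big(|N(0,v)|\le c\big).
\end{equation}
\item[(ii)] Suppose that a sequence of tests has rejection probability with upper limit at most $\alpha$ at each fixed $P_\omega$. Then for each $\delta\in\mathbb R$ and $\Pi$-almost every $\omega$, its power against $P_{\omega,\delta/\sqrt n}$ has lower limit at most $\alpha$.
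\end{enumerate}
\end{theorem}

By (\ref{eq:ae}), an estimator with centered normal limits has asymptotic variance at least $v$ at almost every member of the family. Theorem \ref{thm:upper} below gives a doubly robust estimator with variance at most $(1+\varepsilon)v$. Almost all of the gain promised by the efficiency bound is therefore lost. Reporting standard errors based on the bound would be misleading: whatever the point estimator, the interval $\hat\mu_n\pm1.96\,\sigma_\eff/\sqrt n$ has coverage with lower limit at most $\Pp(|N(0,1)|\le1.96\sqrt\varepsilon)$ at almost every $\omega$. Part (ii) applies in particular to any pointwise valid Hausman test.

Setting $\kappa=\infty$ removes the instrument $\phi$ and makes the gap infinite. This can be done near any polynomial design, so the phenomenon does not depend on a small treatment effect or on weak confounding.

\begin{theorem}\label{thm:rate}
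Take either model, either (A) or (B), any polynomial design, any $m\ge0$ and any $\varepsilon>0$. Let $\sigma_0^2$ be the variance of the score (\ref{eq:score}) built from $h_0$ and $\bar q_0$ in that design. There is a family (\ref{eq:family}), within $\varepsilon$ of the design in $C^m$ and with the properties in Lemma \ref{lem:family}, such that $\sigma^2_\eff(P_\omega)\le\sigma_0^2+\varepsilon$ for every $\omega$. Yet every sequence of estimators satisfies, for $\Pi$-almost every $\omega$,
\[
\liminf_{n\to\infty}P_\omega^n\big(\sqrt n\,|\hat\mu_n-\mu(\omega)|\le c\big)=0\qquad\text{for all }c>0.
\]
\end{theorem}

\section{Attainable efficiency gains}\label{sec:upper}

We return to the general setting of Section \ref{sec:review}, with covariates allowed. Let $A$ and $B$ take values in compact metric spaces, with the $A_d$ in the same space as $A$. Let $\mathsf H$ and $\mathsf Q$ be reproducing kernel Hilbert spaces on these two spaces. We assume that their kernels are continuous and bounded by one, and that each space is uniformly dense in the continuous functions. Sobolev spaces of order above half the number of continuous coordinates qualify, after rescaling. Let $\mathcal H$ be a known compact subset of $\mathsf H$, such as a Sobolev ball of higher order. Define
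\[
\sigma^2_\sm(P)=\inf_{q\in\mathcal Q(P)\cap\mathsf Q}\sigma^2(q).
\]
This infimum need not be attained, and no bound on the norm of the weights is assumed.

The estimator uses three consecutive subsamples. We write $\Pp_i$ for the average over subsample $i$, and $\hat\ell_i$ for the corresponding sample version of $\ell$.
\begin{enumerate}
\item On the first $n_1=\lfloor\sqrt n\rfloor$ observations, compute
\[
\hat r(f)=\sup_{\|q\|_{\mathsf Q}\le1}\big|\Pp_1[Rq(B)\{Y-f(A)\}]\big|.
\]
Let $\hat h$ minimize $\hat r$ over $\mathcal H$. Let $\hat\delta$ be the $\mathsf H$-diameter of $\{f\in\mathcal H:\hat r(f)\le\hat r(\hat h)+n_1^{-1/4}\}$, and put $L=\max\{3,\min(\hat\delta^{-1/3},\log n)\}$.
\item On the next $n_2=\lceil n/L\rceil$ observations, compute
\[
\hat b(q)=\sup_{\|f\|_{\mathsf H}\le1}\big|\Pp_2[Rq(B)f(A)]-\hat\ell_2(f)\big|.
\]
Let $\hat\psi_q$ be (\ref{eq:score}) with $\hat h$ in place of $h$ and with sample versions of $\mu_d$ and $\Pp(I_d=1)$. Choose $\hat q$ to minimize $\Pp_2\hat\psi_q^2$ subject to $\|q\|_{\mathsf Q}\le L$ and $\hat b(q)\le L/\sqrt{n_2}$, and let $\hat\sigma^2$ be the minimum.
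\item On the remaining $n_3$ observations, compute
\[
\hat\mu=\hat\ell_3(\hat h)+\Pp_3[R\hat q(B)\{Y-\hat h(A)\}].
\]
\end{enumerate}
Minimizers are chosen measurably, and the output is arbitrary if a step is undefined. The first step measures how well the data determine the bridge. That measurement decides how far the search over weights may extend, so the degree of ill-posedness need not be known.

\begin{theorem}\label{thm:upper}
Suppose that $|Y|\le1$, $\Pp(I_d=1)>0$ for $d=0,1$, $\E[\rho^2\mid B]$ is bounded away from zero, and $\sigma^2_\eff(P)>0$. Suppose also that $h\in\mathcal H$, that no other element of $\mathcal H$ solves (\ref{eq:bridge}), and that $\mathcal Q(P)\cap\mathsf Q$ is nonempty. Then $\sqrt n(\hat\mu-\mu)/\hat\sigma$ converges in distribution to $N(0,1)$, and
\[
\sigma^2_\eff(P)-o_P(1)\le\hat\sigma^2\le\sigma^2_\sm(P)+o_P(1).
\]
If $\sigma^2_\sm(P)=\sigma^2_\eff(P)$, then $\hat\mu$ is asymptotically linear with the efficient influence function.
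\end{theorem}

Take $\mathsf H$ and $\mathsf Q$ to be first-order Sobolev spaces and $\mathcal H$ a second-order Sobolev ball centered at zero. For small $\eta$, the families in Theorem \ref{thm:gain} satisfy the assumptions of Theorem \ref{thm:upper}, with $\sigma^2_\sm\le\sigma^2(\bar q^{\,\flat})\le(1+\varepsilon)v$. The two variance conditions hold there because both values of $Y$ have conditional probability bounded away from zero. Since $\varepsilon$ is arbitrary, no estimator can guarantee a variance below any fixed fraction of $\sigma^2_\sm$ throughout this class, although $\sigma^2_\eff/\sigma^2_\sm$ can be arbitrarily small. This is a statement about the class. We do not claim that $\sigma^2_\sm$ is optimal at every distribution, or that the smoothness required of $\mathsf Q$ is minimal.

\section{Conclusion}\label{sec:end}

Local overidentification lowers the efficiency bound in the negative control and long-term models, but the reduction can be unattainable even when the densities and the outcome bridge are analytic. The adjoint equation is an inverse problem, so smooth data need not give smooth solutions. Its smooth solutions may all have large variance while a rough solution has small variance.

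The variance reduction offered by smooth weights can be collected under the conditions of Theorem \ref{thm:upper}. A general claim of efficiency beyond that point needs an assumption that the structural model and smoothness of the data do not supply. Finding structural conditions under which smooth weights approximate the efficient weight is a natural next step.

\appendix
\numberwithin{equation}{section}
\section{Technical proofs}

Throughout, $\TV$ denotes total variation distance, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$.

\begin{proof}[Proof of Lemma \ref{lem:family}]
We begin with smoothness and the windows. On any horizontal strip, $|e_j|\le e^{O(j)}$. Since $\lambda_j\le\eta e^{-j^2}$, the series for $k$ and $h$ are entire, and their $C^m$ norms are $O(\eta)$.

Under (A), the series for $w$ and $g$ converge uniformly on every strip. They are therefore entire, with $C^m$ norms $O(\eta)$ by Cauchy's estimates. The upper limit in (\ref{eq:window}) is at least $\lambda_j^{-7}\ge\lambda_j^{-5}+1$. Hence $\lceil\lambda_j^{-5}s_j^{-2}\rceil\in\mathcal N_j$, and $\mathcal N$ is infinite.

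Under (B), $s_j\le s_{K+1}\exp\{-j^3/3+O(j^2)\}$, whereas $1/\lambda_j$, $N_j$ and the indices in $\mathcal B_j$ are at most $\exp\{O(j^2)\}$. The series for $w$ and $g$ thus converge absolutely in every $C^m$, with norms proportional to $s_{K+1}$. Consecutive windows overlap, because
\[
\frac{\lambda_{j+1}^{-5}}{s_{j+1}^2}=\frac{\lambda_{j+1}^{-7}}{s_j^2}\le\frac{\lambda_j^3N_j^{1/2}}{s_j^2}.
\]
So $\mathcal N$ contains all large integers.

The added terms integrate to zero. For small perturbations, $w$, $g$ and $k$ are therefore densities bounded away from zero, and $p/w$ is bounded away from zero and one. The observable densities are integrals of products of these functions when $D=1$. When $D=0$ they are proportional to $\{w(z)-p\}\sum_yk(y,v\mid z)$ or to $w(z)\sum_yk(y,v\mid z)$. This proves (b).

The exclusion, independence and external validity assumptions hold by construction. By orthogonality,
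\[
\E[e_j(V)\mid U]=\lambda_je_j(U),\qquad \E[Y(1)-h_0(V)\mid U]=\sum_{j>K}\lambda_j\theta_je_j(U).
\]
Thus $h$ in (\ref{eq:mu}) is a bridge at the latent level, and it solves (\ref{eq:bridge}). Integrating $\E[Y(1)\mid U]$ against $w$ gives the formula for $\mu$.

For completeness, suppose that $\int f(u)g(\cdot\mid u)du=0$. Taking the inner product with $a_j$ gives $\langle f,e_j\rangle=0$ for $j>K$, and the rank condition then gives $f=0$. The density of $U$ in each arm and sample is bounded above and away from zero, so $Z$ is complete for $U$ when $D=1$. When $D=0$, $Z=U$. The integral operator with kernel $\sum_yk(y,v\mid u)$ and its adjoint both map $E_K$ bijectively to itself and map $e_j$ to $\lambda_je_j$ for $j>K$. Hence $V$ is complete for $U$, and $\E[f(V)\mid U]=0$ implies $f=0$. If two bridges differ by $f$, completeness of $Z$ gives $\E[f(V,d)\mid U]=0$, so $f=0$. This proves (a).

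Finally, the $a_j$ are orthogonal to one another, to $\phi$ and to $E_{K'}$, and $\langle a_j,a_j\rangle=\lambda_j^{-2}$. Both $q^\sharp$ and $q^\flat$ therefore satisfy $\int q(z)g(z\mid u)dz=w(u)$, and (\ref{eq:latent}) applies. Any function in the span of $\{e_l:l\in\mathcal B_j\}$ that is orthogonal to $a_j$ has conditional mean zero given $U$. Multiplied by $D$, it lies in the kernel of the adjoint. This proves (c).
\end{proof}

For the next two lemmas, call $(\theta_j,(\xi_l)_{l\in\mathcal B_j})$ the $j$th stage of $\omega$. Let $g^\circ$ be $g$ with $a_j$ replaced by zero, and let $P^\circ_{\omega,\tau}$ be the resulting version of $P_{\omega,\tau}$, with $w$ and $k$ unchanged. Let $\underline f>0$ be a lower bound for $gk$ and $g^\circ k$ over all $j$, $\omega$ and $\kappa$. It exists because the series in (\ref{eq:family}) converge absolutely with small sums. Around the flat design, $\underline f$ can be made arbitrarily close to $1/2$.

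\begin{lemma}\label{lem:hide}
Let $\E_j$ average over the signs in $\mathcal B_j$. There is a constant $C$ such that, for all large $j$, all $n\in\mathcal N_j$, all $|\tau|\le\underline f/2$ and all values of the other coordinates of $\omega$,
\[
\TV\big(\E_jP_{\omega,\tau}^n,\ (P^\circ_{\omega,\tau})^n\big)\le C\lambda_j .
\]
\end{lemma}

\begin{proof}
Enlarge each observation to include $U$ and, when $D=1$, $Y(1)$. This can only increase the distance. The likelihood ratio of one enlarged observation is $1+\sum_{l\in\mathcal B_j}\xi_lX_l$, where
\[
X_l=\frac{D\,s_j\lambda_j^{-1}N_j^{-1/2}e_j(U)e_l(Z)\,k(Y(1),V\mid U)}{g^\circ(Z\mid U)k(Y(1),V\mid U)+\tau Y(1)\phi(Z)/2}.
\]
Under the reference distribution, $X_l$ has mean zero because $\int e_l=0$. Let $\Gamma$ be the covariance matrix of $(X_l)$. The denominator is at least $\underline f/2$, the functions $e_j$ and $k$ are bounded, and the $e_l$ are orthonormal. Hence
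\[
0\le x^\top\Gamma x\le Cs_j^2\lambda_j^{-2}N_j^{-1}|x|^2\qquad\text{for all }x.
\]
By (\ref{eq:window}), the Frobenius norm satisfies $n\|\Gamma\|_F\le Cns_j^2\lambda_j^{-2}N_j^{-1/2}\le C\lambda_j$.

Let $\xi,\xi'$ be independent sign vectors and $\gamma$ an independent standard normal vector. The chi-square divergence of the mixture from the reference product measure satisfies
\begin{align*}
1+\chi^2&=\E(1+\xi^\top\Gamma\xi')^n\le\E\exp(n\xi^\top\Gamma\xi')\le\E\exp(n^2|\Gamma\xi|^2/2)\\
&=\E\exp(n\gamma^\top\Gamma\xi)\le\E\exp(n^2|\Gamma\gamma|^2/2)=\det(\mathrm{Id}-n^2\Gamma^2)^{-1/2}.
\end{align*}
The first inequality uses $1+\xi^\top\Gamma\xi'\ge0$, which holds because this quantity is the mean of a product of likelihood ratios. The other two use $\cosh x\le e^{x^2/2}$. For large $j$, the last expression is at most $\exp(n^2\|\Gamma\|_F^2)$. The claim follows from $\TV\le\sqrt{\chi^2}$.
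\end{proof}

\begin{lemma}\label{lem:lower}
For any family with the properties in Lemma \ref{lem:family}, the inequalities (\ref{eq:avg}) and (\ref{eq:ae}) hold with $v=2\kappa^2\underline f/p_1$. If $\kappa=\infty$, their right sides are read as zero. If $\kappa<\infty$, part (ii) of Theorem \ref{thm:gain} holds.
\end{lemma}

\begin{proof}
For $n\in\mathcal N$, choose $j=j(n)$ with $n\in\mathcal N_j$. Each window is finite, so $j(n)\to\infty$. Let $\mathcal G_j$ be the $\sigma$-field generated by all stages other than the $j$th. Limits below are taken along $\mathcal N$.

\emph{Step 1: a one-dimensional experiment.} Condition on $\mathcal G_j$ and put $t=s_j\lambda_j\theta_j$. By (\ref{eq:mu}), $\mu$ equals $t$ plus a constant, and we write it as $\mu_t$. The variable $t$ is uniform on an interval $J$ of length $2s_j\lambda_j^2$, and (\ref{eq:window}) gives
\begin{equation}\label{eq:flat}
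\sqrt n\,|J|\ge2\lambda_j^{-1/2}\to\infty .
\end{equation}
In the treated cell $U$ is uniform. Integrating it out, the density of $(Y,V,Z)$ in that cell under $P_{\omega,\tau}$ is
\[
\int g_0k_0\,du+\frac12\sum_{i>K}s_i\lambda_i\{\phi(z)/\kappa+a_i(z)\}\{e_i(v)+\theta_iy\}+\frac{\tau y\phi(z)}2 .
\]
Outside the treated cell $Y(1)$ is not observed, and summing over it removes both $\theta$ and $\tau$. Once $a_j$ is deleted, the observable distribution therefore depends on $(\theta_j,\tau)$ only through the term
\begin{equation}\label{eq:term}
(t/\kappa+\tau)\,y\phi(z)/2
\end{equation}
in the treated cell. Write $Q_t$ for $P^\circ_{\omega,0}$, and $f_t\ge\underline f$ for its density in that cell.

\emph{Step 2: two-point comparisons.} Fix $c>0$ and put $\Delta=2c/\sqrt n$. For $t,t+\Delta\in J$, the likelihood ratio of $Q_{t+\Delta}$ to $Q_t$ is $1+\Delta S$, where
\[
S=\frac{RD\,Y\phi(Z)}{2\kappa f_t(Y,V,Z)},\qquad \E S=0,\qquad \E S^2\le\frac{p_1}{2\kappa^2\underline f}=\frac1v .
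\]
The variables $S$ are uniformly bounded. Consider any sequence of sample sizes, values of $t$ and conditioning values along which $\E S^2$ converges, say to $\iota$. A Taylor expansion and the Lindeberg theorem show that the log likelihood ratio $\Lambda_n$ of the sample converges to $N(-2c^2\iota,4c^2\iota)$. Hence, with $\Phi$ the standard normal distribution function,
\[
\TV(Q_t^n,Q_{t+\Delta}^n)=\E(1-e^{\Lambda_n})_+\to2\Phi(c\sqrt\iota)-1 .
\]
Every sequence has such a subsequence. So, uniformly in $t$ and the conditioning values,
\begin{equation}\label{eq:tv}
\TV(Q_t^n,Q_{t+\Delta}^n)\le\beta(c)+o(1),\qquad \beta(c)=2\Phi(c/\sqrt v)-1 .
\end{equation}

\emph{Step 3: concentration.} Put $F_\pm(t)=Q_t^n(\hat\mu_n\le\mu_t\pm c/\sqrt n)$. The events defining $F_+(t)$ and $F_-(t+\Delta)$ are the same, so $F_+(t)-F_-(t+\Delta)$ is bounded by (\ref{eq:tv}). Integrating and using (\ref{eq:flat}),
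\[
\frac1{|J|}\int_J\{F_+(t)-F_-(t)\}\,dt\le\beta(c)+o(1)+\frac\Delta{|J|}=\beta(c)+o(1).
\]
Let $H_n(\omega)=P_\omega^n(-c<\sqrt n\{\hat\mu_n-\mu(\omega)\}\le c)$. Since $\mu$ does not depend on the signs, Lemma \ref{lem:hide} gives, uniformly,
\begin{equation}\label{eq:cond}
\E_\Pi[H_n\mid\mathcal G_{j(n)}]\le\beta(c)+o(1).
\end{equation}
Taking expectations proves (\ref{eq:avg}), because $\beta$ is continuous and $c$ may be increased slightly to include both endpoints.

\emph{Step 4: fixed distributions.} Let $\mathcal E$ be any measurable set of values of $\omega$. Since $\mathcal G_j$ contains the stages below $j$, martingale convergence gives $\E_\Pi[\mathbf 1_{\mathcal E}\mid\mathcal G_j]\to\mathbf 1_{\mathcal E}$ in $L^2(\Pi)$. Together with (\ref{eq:cond}) and Fatou's lemma, this yields
\[
\int_{\mathcal E}\liminf_nH_n\,d\Pi\le\limsup_n\int_{\mathcal E}H_n\,d\Pi\le\beta(c)\Pi(\mathcal E).
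\]
As $\mathcal E$ is arbitrary, $\liminf H_n\le\beta(c)$ almost everywhere. Applying this to all rational $c$, and using monotonicity and the continuity of $\beta$, proves (\ref{eq:ae}).

\emph{Step 5: tests.} Let $\kappa<\infty$. Write $\alpha_n(\omega)$ and $\pi_n(\omega)$ for the rejection probabilities under $P_\omega$ and $P_{\omega,\delta/\sqrt n}$. By (\ref{eq:term}), after $a_j$ is deleted, setting $\tau=\delta/\sqrt n$ is the same as shifting $t$ by $\kappa\delta/\sqrt n$. By (\ref{eq:flat}), this shift changes the distribution of $t$ by $o(1)$ in total variation. Two applications of Lemma \ref{lem:hide} give $\E_\Pi[\pi_n-\alpha_n\mid\mathcal G_{j(n)}]\to0$ uniformly. As in Step 4, $\int_{\mathcal E}(\pi_n-\alpha_n)d\Pi\to0$ for every $\mathcal E$. Fatou's lemma and its reverse form now give
\[
\int_{\mathcal E}\liminf_n\pi_n\,d\Pi\le\int_{\mathcal E}\limsup_n\alpha_n\,d\Pi\le\alpha\Pi(\mathcal E),
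\]
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Take $v=2\kappa^2\underline f/p_1$. Parts (i) and (ii) follow from Lemma \ref{lem:lower}, so it remains to arrange (\ref{eq:gap}).

The bridge and the control-arm weight are uniformly bounded, and $\langle q^\sharp,q^\sharp\rangle=1+\sum_j\lambda_j^2$. Hence $\sigma^2_\eff\le\sigma^2(\bar q^{\,\sharp})\le C_0$, for a constant $C_0$ that does not depend on $\kappa$ or $\omega$. Around the flat design, $Z$ is uniform in the treated cell, and $|Y-h|\le1+\|h\|_\infty$. The triangle inequality gives, with $C_1$ also free of $\kappa$ and $\omega$,
\[
\sigma(\bar q^{\,\flat})\le C_1+\kappa(1+\|h\|_\infty)/\sqrt{p_1}.
\]
First choose the perturbation so small that $(1+\|h\|_\infty)^2\le2\underline f(1+\varepsilon/2)$ for all $\omega$ and $\kappa$. Then take $\kappa$ large. Both inequalities in (\ref{eq:gap}) follow.
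\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Set $\kappa=\infty$. As the perturbation shrinks, the observable densities, the bridge and the control-arm weight converge uniformly to their unperturbed values, and $q^\sharp\to q_0$ in $L^2[0,1]$. All of this is uniform in $\omega$. Hence $\sigma^2(\bar q^{\,\sharp})\le\sigma_0^2+\varepsilon$ for a small enough perturbation. Lemma \ref{lem:lower} gives the remaining claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $r$ and $b$ be the population versions of $\hat r$ and $\hat b$. We use repeatedly that the average of $m$ independent copies of a bounded Hilbert-valued variable is within $O_P(m^{-1/2})$ of its mean. We apply this to kernel sections and their tensor products. Statements about later subsamples are conditional on earlier ones. Note that $\|\cdot\|_\infty$ is dominated by both Hilbert norms.

\emph{Step 1: the bridge.} The preceding fact gives $\sup_{\mathcal H}|\hat r-r|=O_P(n_1^{-1/2})$. The function $r$ is continuous on $\mathcal H$. Since $\mathsf Q$ is dense, it vanishes only at $h$. The set defining $\hat\delta$ therefore contains $h$ with probability tending to one, and by compactness $\hat\delta=o_P(1)$. Consequently $L\to\infty$ in probability, $n_3/n\to1$ in probability, and with probability tending to one
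\begin{equation}\label{eq:h}
\|\hat h-h\|_{\mathsf H}\le\hat\delta\le L^{-3},\qquad L\le\log n .
\end{equation}

\emph{Step 2: the weight.} Uniformly over $\|q\|_{\mathsf Q}\le L$, we have $|\hat b(q)-b(q)|=O_P(L/\sqrt{n_2})$. For a fixed $q^\circ\in\mathcal Q(P)\cap\mathsf Q$, we have $b(q^\circ)=0$ and $\hat b(q^\circ)=O_P(n_2^{-1/2})$. So $q^\circ$ is feasible with probability tending to one, and
\begin{equation}\label{eq:b}
b(\hat q)=O_P(L/\sqrt{n_2})=O_P(L^{3/2}/\sqrt n).
\end{equation}
On the same ball, $|\psi_q|\le CL$, and (\ref{eq:h}) gives $\|\hat\psi_q-\psi_q\|_\infty=O_P(L^{-2}+n_2^{-1/2})$. Also, $\psi_q^2$ is quadratic in $q$, with bounded Hilbert-valued coefficients. It follows that
\[
\sup_{\|q\|_{\mathsf Q}\le L}\big|\Pp_2\hat\psi_q^2-\sigma^2(q)\big|=O_P(L^{-1}+L^2n_2^{-1/2})=o_P(1).
\]
Thus $\hat\sigma^2=\sigma^2(\hat q)+o_P(1)$ and $\sigma^2(\hat q)\le\sigma^2(q^\circ)+o_P(1)$. Since $q^\circ$ is arbitrary, $\sigma^2(\hat q)\le\sigma^2_\sm+o_P(1)$.

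For the lower bound, pass from any subsequence to a further one along which, almost surely, $b(\hat q)\to0$ and $\limsup\sigma^2(\hat q)\le\sigma^2_\sm$. Because $\E[\rho^2\mid B]$ is bounded away from zero, $\hat q$ is then bounded in $L^2(B)$. Any weak limit point $q$ satisfies $\E[Rq(B)f(A)]=\ell(f)$ for $f\in\mathsf H$. By density this extends to continuous $f$, and hence to bounded measurable $f$, so $q\in\mathcal Q(P)$. Weak lower semicontinuity of $\sigma^2$ gives $\sigma^2(\hat q)\ge\sigma^2_\eff-o_P(1)$.

Suppose in addition that $\sigma^2_\sm=\sigma^2_\eff$. Every weak limit point then equals the minimizer $q^*$ of $\sigma^2$ over $\mathcal Q(P)$, which is unique by strict convexity. Weak convergence together with convergence of the norms gives $\psi_{\hat q}\to\psi_{q^*}$ in $L^2(P)$, in probability.

\emph{Step 3: the estimator.} Linearize the two ratios in $\hat\ell_3$. By (\ref{eq:h}), the functions $\hat h-h$ and $\hat q(\hat h-h)$ are uniformly $o_P(1)$, so their centered averages over the third subsample are $o_P(n^{-1/2})$. Therefore
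\[
\hat\mu-\mu=\Pp_3\psi_{\hat q}+\big\{\ell(\hat h-h)-\E[R\hat q(B)(\hat h-h)(A)]\big\}+o_P(n^{-1/2}),
\]
where the expectation holds $\hat q$ and $\hat h$ fixed. By (\ref{eq:h}) and (\ref{eq:b}), the term in braces has absolute value at most
\[
b(\hat q)\,\|\hat h-h\|_{\mathsf H}=O_P(L^{-3/2}n^{-1/2})=o_P(n^{-1/2}).
\]
Given the first two subsamples, the summands $\psi_{\hat q}$ are independent with mean zero and are bounded by $C\log n$. With probability tending to one, their variance is at least $\sigma^2_\eff/2$. The Berry--Esseen theorem gives the normal limit.

If $\sigma^2_\sm=\sigma^2_\eff$, Step 2 lets us replace $\psi_{\hat q}$ by $\psi_{q^*}$. The first two subsamples contain $o_P(n)$ observations, so $\Pp_3$ may then be replaced by the full sample average. This proves asymptotic linearity.
\end{proof}

\end{document}
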